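\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Approximation Schemes and Logarithmic Error Bounds for Single-Machine Scheduling under Periodic Operator Non-Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive scheduling on a single machine whose operator follows a calendar that repeats every $T$ time units. A job may run while the operator is absent, but it may neither start nor finish then. The calendar may also contain periods in which the machine is stopped. For every such calendar, we approximate the makespan of $n$ jobs without release times within an absolute error of $(4\lceil\log_2 n\rceil+3)T$. With release and delivery times, we reach a maximum lateness of $(1+\varepsilon)OPT+O(T\log n/\varepsilon)$. Both algorithms are deterministic and polynomial for fixed $\varepsilon$. The logarithm cannot be replaced by $o(\log n/\log\log n)$ unless NP has subexponential algorithms.

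Suppose further that the machine is never stopped and that the operator's total absence per cycle is at most a constant times the shortest processing time. Then the additive term disappears: we obtain efficient polynomial time approximation schemes for the maximum lateness and for the total weighted completion time, both with release times. Without the bound on the absence, neither objective has a constant approximation ratio unless P${}={}$NP.
\end{abstract}

\section{Introduction}

A set $J=\{1,\ldots,n\}$ of jobs is to be processed without preemption on one machine. Job $j$ has a processing time $p_j\ge1$, a release time (head) $r_j$, a delivery time (tail) $q_j$ and a weight $w_j$. All data are non-negative integers. We write $s_j$ and $C_j=s_j+p_j$ for the starting and completion times, and we put $P=\sum_jp_j$, $p_{\min}=\min_jp_j$ and $\ell=\lceil\log_2n\rceil$. The objectives are the makespan $C_{\max}=\max_jC_j$, the maximum lateness $L_{\max}=\max_j(C_j+q_j)$ and the total weighted completion time $\sum_jw_jC_j$. Optimal values carry a star.

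The schedule must respect a \emph{periodic calendar}. This is a list of open intervals with integer endpoints, repeated indefinitely with an integer cycle length $T$. The list and $T$ are part of the input. In an \emph{operator non-availability} (ONA) period, no job may start or finish. In a \emph{machine non-availability} (MNA) period, no job may run. Let $\Omega$ be the total length of the ONA periods in one cycle. We distinguish four scenarios.

\begin{itemize}
\item Scenario 1 (problem $\Pi_1$): the periodic calendar is arbitrary, all heads are zero, and we minimize $C_{\max}$.
\item Scenario 2 (problem $\Pi_2$): the periodic calendar, the heads and the tails are arbitrary, and we minimize $L_{\max}$.
\item Scenario 3 (problem $\Pi_3$): as in Scenario 2, but there are no MNA periods and $\Omega\le c\,p_{\min}$ for a fixed integer $c\ge1$.
\item Scenario 4 (problem $\Pi_4$): as in Scenario 3, but we minimize $\sum_jw_jC_j$.
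\end{itemize}

An ONA period is \emph{small} if it is shorter than every job. Scenarios 3 and 4 cover all calendars made of at most $c$ small ONA periods per cycle. The case $c=1$ is the practical model of Rapine et al.~\cite{Rapine}, where chemical experiments last several days and the chemist is away every weekend. The number of ONA periods that a schedule meets is unbounded.

A \emph{polynomial time approximation scheme} (PTAS) returns a solution within a factor $1+\varepsilon$ of the optimum, in polynomial time for each fixed $0<\varepsilon\le1$. It is \emph{efficient} (an EPTAS) if its running time is a function of $\varepsilon$ times a polynomial in the input length $|I|$. It is an FPTAS if that function is a polynomial in $1/\varepsilon$. Without a calendar, $\Pi_3$ and $\Pi_4$ are already strongly NP-hard~\cite{LRB}, so they have no FPTAS unless P${}={}$NP. In that case approximation schemes are due to Hall and Shmoys~\cite{HS} and to Afrati et al.~\cite{Afrati}.

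Operator non-availability was introduced by Brauner et al.~\cite{Brauner}, who analyzed list scheduling for the makespan. Rapine et al.~\cite{Rapine} studied small periods, including periodic ones. They solved the makespan problem with one small period, and they gave approximation and inapproximability results for several. For a single period of any length and no heads, there is an FPTAS for $L_{\max}$~\cite{KKS}, and min-sum objectives are treated in~\cite{CZT,WY}. Our starting point is the PTAS of Kacem and Kellerer~\cite{KK} for $L_{\max}$ with heads and one period of any length. They propose min-sum objectives as the next question. Their scheme guesses the job that straddles the period, which is not possible for an unbounded number of periods. Nor can processing times simply be rounded, since even shortening a job can make its start infeasible. We know of no earlier approximation scheme for an unbounded number of ONA periods.

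With one long period per cycle, $\Pi_1$ contains bin packing, and no ratio below $2$ is possible unless P${}={}$NP~\cite{JHC}. It is therefore natural to measure the error in cycles. For bin packing, Karmarkar and Karp~\cite{KarpK} lose $O(\log^2OPT)$ bins and Hoberg and Rothvoss~\cite{HR} lose $O(\log OPT)$ bins. It was recently shown that a constant loss is NP-hard to achieve~\cite{OAI}, and so is a loss of $o(\log^*OPT)$~\cite{DA}. These algorithms do not apply when jobs run through the operator's absences, because the shifts are then no longer separate bins.

We prove the following results. All algorithms are deterministic.

\begin{itemize}
\item Problem $\Pi_1$ can be solved in polynomial time with absolute error below $(4\ell+3)T$ (Theorem~\ref{th:cmax}). Thus the logarithmic error known for bin packing extends to every periodic calendar.
\item For $\Pi_2$, the value $(1+\varepsilon)L^*_{\max}+O(T\log n/\varepsilon)$ can be reached in polynomial time for fixed $\varepsilon$ (Theorem~\ref{th:lmax}). This follows from a result on arbitrary non-decreasing job costs (Theorem~\ref{th:master}).
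\item Problems $\Pi_3$ and $\Pi_4$ have an EPTAS for every fixed $c$ (Theorems~\ref{th:eptas3} and~\ref{th:eptas4}).
\item The dependence on $n$ in the first two results is optimal up to a factor $O(\log\log n)$, unless NP has subexponential algorithms. If $c$ is unbounded, $\Pi_3$ and $\Pi_4$ have no constant ratio unless P${}={}$NP (Theorem~\ref{th:hard}). These lower bounds use calendars with many periods per cycle.
\end{itemize}

The method is to fold time onto a circle of length $T$. We choose only the position of each job on this circle, and we recover the job sequence afterwards from an Euler tour.

Section~2 develops this method. Sections~3 to~6 treat the four scenarios, Section~7 gives the lower bounds, and Section~8 concludes.

\section{Loads on the cycle}

A time $s$ is \emph{admissible} for job $j$ if the calendar allows $j$ to run from $s$ to $s+p_j$. The set $A_j$ of admissible times is $T$-periodic, and its complement is a union of open intervals with integer endpoints. We assume $A_j\neq\emptyset$, since otherwise there is no schedule. For an integer $t$, let
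\[
e_j(t)=\min\{s\in A_j\mid s\ge t\}.
\]
This is an integer smaller than $t+T$. It is non-decreasing in $t$ and computable in polynomial time. For a given job order, starting each job as early as possible minimizes all completion times. Hence we consider integer starting times only. Sections~2 to~4 use no other property of the sets $A_j$.

In this section heads are ignored. A set of jobs \emph{fits into $z$ cycles} if it can be scheduled in $[0,zT]$ with admissible starts.

\subsection{From phases to a sequence}

A \emph{phase} of job $j$ is an integer $s\in A_j$ with $0\le s<T$. For an integer $t$, define
\[
\chi_{j,s}(t)=|\{i\in\mathbb Z\mid s\le t+iT<s+p_j\}|.
\]
This function takes only the values $\lfloor p_j/T\rfloor$ and $\lceil p_j/T\rceil$. Moreover, $\chi_{j,s}(t)\ne\chi_{j,s}(t-1)$ only if $t\equiv s$ or $t\equiv s+p_j\pmod T$. Given one phase for each job, the \emph{load} at $t$ is the sum of these functions. A schedule inside $[0,zT]$ has load at most $z$ everywhere. The next lemma is a near converse. Its idea goes back to Gilmore and Gomory~\cite{GG} and to Fuller's work on drum scheduling~\cite{Fuller}.

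\begin{lemma}\label{lem:tour}
Given phases with maximum load $z$, a schedule in $[0,(z+1)T]$ with admissible starts can be built in polynomial time.
\end{lemma}

\begin{proof}
Let $0=v_0<\cdots<v_{h-1}$ be the residues modulo $T$ of $0$, of the phases and of the corresponding completion times. They are the vertices of a directed multigraph, and we identify $v_h=T$ with $v_0$. Job $j$ gives an arc of length $p_j$ from its start to its end. The load has a constant value $\lambda_i$ on $[v_i,v_{i+1}[$. Add $z+1-\lambda_i$ idle arcs of length $v_{i+1}-v_i$ from $v_i$ to $v_{i+1}$. This number lies between $1$ and $n+1$, because any two loads differ by at most $n$.

At $v_i$, the number of job arcs leaving minus the number entering is $\lambda_i-\lambda_{i-1}$ (indices modulo $h$). For the idle arcs this difference is $\lambda_{i-1}-\lambda_i$. The idle arcs also connect all vertices, so there is an Euler tour from $v_0$. Execute its arcs consecutively from time $0$. Each job starts at its phase modulo $T$. Since $\sum_i\lambda_i(v_{i+1}-v_i)$ is the total processing time, the tour has length $(z+1)T$.
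\end{proof}

\subsection{Choosing the phases}

We need the following auxiliary problem. There are $f$ \emph{blocks} with integer capacities $z_1,\ldots,z_f\ge0$. Job $j$ has a set $K_j$ of eligible blocks and an integer cost $g_{jk}\ge0$ for each $k\in K_j$. A \emph{packing} assigns every job to an eligible block so that the jobs of block $k$ fit into $z_k$ cycles. Let $G^*$ be the least cost of a packing, with $G^*=\infty$ if none exists.

A \emph{placement} $o=(j,k,s)$ consists of a job, an eligible block and a phase. Its cost is $g_{jk}$, and we write $\chi_o=\chi_{j,s}$. A \emph{fractional packing} gives the placements weights $x_o\ge0$ that sum to $1$ for each job. It is stored as the list of its positive weights. Its cost is the weighted sum of the costs. The load of block $k$ at $t$ is $\sum x_o\chi_o(t)$, summed over the placements in that block. A job is \emph{undecided} if it has at least two placements of positive weight.

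\begin{lemma}\label{lem:lp}
Let $0<\eta\le1$. In time polynomial in the input length and $1/\eta$, we can either prove $G^*=\infty$ or find a fractional packing of cost less than $G^*+1$ in which each block $k$ has load at most $(1+\eta)z_k$ everywhere.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

We round by repeatedly halving the number of undecided jobs. The argument combines the vertex counting of Lenstra, Shmoys and Tardos~\cite{LST} with Bohus's method for the discrepancy of permutations~\cite{Bohus}. Such discrepancies were linked to bin packing in~\cite{EPR}.

\begin{lemma}\label{lem:round}
A fractional packing can be turned in polynomial time into one with at most $2f-1$ undecided jobs. The cost does not increase, and no load increases by more than $4\ell$.
\end{lemma}

\begin{proof}
Suppose that $u\ge2f$ jobs are undecided. We describe one round. It involves only the placements of positive weight of these jobs.

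For a block $k$ and $1\le t<T$, let $m_k(t)$ be the total weight of the placements $o$ in block $k$ with $\chi_o(t)\ne\chi_o(t-1)$. The sum of all $m_k(t)$ is at most $2u$. In each block we divide $\{0,\ldots,T-1\}$ into intervals, called \emph{cells}. Scan the points with $m_k(t)>0$ in increasing order and add $m_k(t)$ to a counter. Whenever the counter exceeds $4$, begin a new cell at $t$ and reset the counter to $0$. There are fewer than $u/2$ resets in total, and hence at most $f+(u-1)/2$ cells. For each cell $Z$, the placements of its block whose function $\chi_o$ is not constant on $Z$ have total weight at most $4$.

Put $\overline\chi_o(Z)=\max_{t\in Z}\chi_o(t)$. Consider the vectors $\xi\ge0$ that sum to $1$ for each of the $u$ jobs and satisfy
\[
\sum_o\overline\chi_o(Z)\,\xi_o=\sum_o\overline\chi_o(Z)\,x_o\qquad\text{for every cell }Z,
\]
where $o$ ranges over the placements in the block of $Z$. They form a polytope containing $x$. Replace $x$ by a vertex $\xi$ of minimum cost. For $t\in Z$ we have
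\[
\sum_o\chi_o(t)\xi_o\le\sum_o\overline\chi_o(Z)x_o\le\sum_o\chi_o(t)x_o+4,
\]
because two values of $\chi_o$ differ by at most $1$.

The number of positive entries of $\xi$ is at most $u$ plus the number of cells. Every job has at least one positive entry, and an undecided job has at least two. So the new number $u'$ of undecided jobs is at most $f+(u-1)/2$. Equivalently,
\[
u'-(2f-1)\le\tfrac12\bigl(u-(2f-1)\bigr).
\]
Since $(n-1)/2^\ell<1$, at most $\ell$ rounds are needed. Each round multiplies the common denominator of the weights by a determinant of polynomial encoding length. Thus all numbers keep polynomial size.
\end{proof}

\begin{proposition}\label{prop:pack}
Let $0<\eta\le1$, and let $y\ge1$ be an integer such that $p_j\le yT$ whenever $|K_j|\ge2$. In time polynomial in the input length and $1/\eta$, we can either prove $G^*=\infty$ or find an assignment to eligible blocks of cost at most $G^*$, together with a schedule of each block $k$ in $z_k'\ge z_k$ cycles, where
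\begin{equation}\label{eq:pack}
\sum_{k=1}^f(z_k'-z_k)\le\sum_{k=1}^f\lfloor\eta z_k\rfloor+f(4\ell+1)+(2f-1)y.
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemmas~\ref{lem:lp} and~\ref{lem:round}. Then give each undecided job its cheapest placement of positive weight. The cost is now an integer below $G^*+1$.

In this last step each undecided job raises the load of one block only. The increase is at most $1$ if $|K_j|=1$, and at most $\lceil p_j/T\rceil\le y$ otherwise. If block $k$ receives $\nu_k$ of these jobs, its load is an integer not exceeding $z_k+\lfloor\eta z_k\rfloor+4\ell+\nu_ky$. Let $z_k'$ be this bound plus one, and apply Lemma~\ref{lem:tour}. Since $\sum_k\nu_k\le2f-1$, we obtain~(\ref{eq:pack}).
\end{proof}

\section{Logarithmic error for the first scenario}

Whole cycles inside a job do not affect the sequencing, so we remove them first.

\bigskip\noindent\textbf{Algorithm $A1(I)$}
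\begin{description}
\item[\textsc{Input:}] An instance $I$ of $\Pi_1$.
\item[\textsc{Output:}] A feasible schedule.
\end{description}
\begin{enumerate}
\item Replace each $p_j$ by the number $p_j'\in\{1,\ldots,T\}$ congruent to it modulo $T$. Keep the sets $A_j$.
\item For $z=1,\ldots,2n$, apply Proposition~\ref{prop:pack} with one block of capacity $z$, zero costs, $y=1$ and $\eta=1/(2n+1)$. Stop at the first $z$ that gives a schedule.
\item Restore the processing times, delaying the later jobs accordingly.
\end{enumerate}

\begin{theorem}\label{th:cmax}
For every instance of $\Pi_1$, Algorithm A1 runs in polynomial time and returns a feasible schedule with $C_{\max}<C^*_{\max}+(4\ell+3)T$.
\end{theorem}

\begin{proof}
Changing a processing time by a multiple of $T$, and shifting all later jobs by the same amount, keeps all starts admissible. Hence the schedules of the two instances correspond, and their makespans differ by the constant $\sum_j(p_j-p_j')$.

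Let $C'$ be the optimum of the reduced instance. Any job can start after a wait shorter than $T$, so $C'\le2nT$. Step~2 therefore stops at some $z\le\lceil C'/T\rceil$. By~(\ref{eq:pack}), its schedule uses at most $z+4\ell+2$ cycles.
\end{proof}

\section{Approximation for the second scenario}

We solve a more general problem, which will also serve in Scenarios~3 and~4. Each job has a non-decreasing cost function $g_j:\mathbb Z\to\mathbb N\cup\{\infty\}$, computable in polynomial time. For an integer horizon $H$, let $G(H)$ be the minimum of $\sum_jg_j(C_j)$ over the feasible schedules with $C_{\max}\le H$. From now on, feasibility includes the heads. A feasible schedule is \emph{$(H,D)$-good} if
\[
C_{\max}\le H+D\qquad\text{and}\qquad\sum_jg_j(C_j-D)\le G(H).
\]

\subsection{Description of the algorithm}

For integers $H,f\ge1$, put
\[
y=\Bigl\lceil\frac{H}{f^2T}\Bigr\rceil,\qquad z=fy,\qquad D=\bigl(11z+f(4\ell+2)\bigr)T.
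\]
Since $zT\le H/f+fT$, we have
\begin{equation}\label{eq:D}
D\le11H/f+(4\ell+13)fT.
\end{equation}
A job is \emph{long} if $p_j>yT$, and \emph{short} otherwise. A long job is \emph{huge} if $p_j>zT$. Block $k$ stands for the jobs that start in $[(k-1)zT,kzT[$. These $f$ intervals cover $[0,H[$.

\bigskip\noindent\textbf{Algorithm $A2(I,H,f)$}
\begin{description}
\item[\textsc{Input:}] Jobs with heads and cost functions, a periodic calendar, and integers $H,f\ge1$.
\item[\textsc{Output:}] An $(H,D)$-good schedule, provided that $G(H)<\infty$.
\end{description}
\begin{enumerate}
\item If $P>H$, stop. Otherwise enumerate all choices of capacities $z_k\in\{0,y,2y,\ldots,2z\}$ and of a block $k(j)$ with $r_j\le k(j)zT$ for each long job $j$, with at most one huge job per block. Run Steps~2 and~3 for each choice.
\item Apply Proposition~\ref{prop:pack} with $\eta=1/(2f)$ to the jobs that are not huge. A long job is eligible only for $k(j)$. A short job is eligible for $k$ if $z_k>0$ and $r_j\le kzT$. The costs are $g_{jk}=g_j((k-1)zT)$, and pairs of infinite cost are made ineligible. If no assignment is returned, discard the choice.
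\item For $k=1,\ldots,f$, let $t_k$ be the least multiple of $T$ that is at least $kzT$ and at least the end of block $k-1$. Run the schedule of block $k$ in $[t_k,t_k+z_k'T]$. Then run its huge job, if any, as early as possible. The block ends with that job, or otherwise at $t_k+z_k'T$.
\item Among the schedules obtained with $C_{\max}\le H+D$, return one that minimizes $\sum_jg_j(C_j-D)$.
\end{enumerate}

\subsection{Analysis of the algorithm}

\begin{theorem}\label{th:master}
For every periodic calendar, Algorithm A2 runs in time $2^{O(f^2\log(2f))}|I|^{O(1)}$. If $G(H)<\infty$, it returns an $(H,D)$-good schedule, where $D$ satisfies~(\ref{eq:D}).
\end{theorem}

\begin{proof}
If $P\le H$, there are fewer than $f^2$ long jobs. So Step~1 has at most $f^{f^2}(2f+1)^f$ choices. Every schedule built in Step~3 is feasible, because $t_k$ is a multiple of $T$ and the heads in block $k$ are at most $kzT\le t_k$.

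Let $\sigma^*$ attain $G(H)$, with completion times $C_j^*$. Let $J_k$ be the set of jobs that it starts in $[(k-1)zT,kzT[$. A huge job of $J_k$ must be the last job of $J_k$. Denote its length by $h_k$. Denote by $\Lambda_k$ the time from the first start to the last completion of the other jobs of $J_k$. Either number is $0$ if the jobs in question do not exist.

Consider the choice that assigns the long jobs as $\sigma^*$ does, and in which $z_k$ is the least multiple of $y$ such that the non-huge jobs of $J_k$ fit into $z_k$ cycles. These jobs finish by $(k+1)zT$ in $\sigma^*$, so $z_k\le2z$. Shifting them by a multiple of $T$ so that the first one starts before $T$ gives
\begin{equation}\label{eq:zk}
z_kT\le\Lambda_k+T+yT\le\Lambda_k+2yT.
\end{equation}
The sets $J_k$ define a packing in Step~2. Hence that step returns an assignment whose cost is at most the sum of $g_j(C_j^*)$ over the non-huge jobs. With $\Delta_k=z_k'-z_k$, inequality~(\ref{eq:pack}) gives
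\begin{equation}\label{eq:Delta}
\sum_k\Delta_k\le3z+f(4\ell+1).
\end{equation}

Waiting for the start of a huge job takes less than $T$, and so does waiting for the next multiple of $T$. Thus, whenever $t_{k+1}>(k+1)zT$, inequality~(\ref{eq:zk}) yields
\begin{equation}\label{eq:step}
t_{k+1}\le t_k+z_k'T+h_k+2T\le t_k+\Lambda_k+h_k+(4y+\Delta_k)T.
\end{equation}

Let block $k$ receive at least one job. Then $J_k\ne\emptyset$, since either $z_k>0$ or a long job was assigned to $k$. Let $i\le k$ be the largest index with $t_i=izT$; it exists because $t_1=zT$. In $\sigma^*$, the jobs of $J_i,\ldots,J_{k-1}$ run after time $(i-1)zT$ and before a job that starts earlier than $kzT$. Hence
\[
\sum_{m=i}^{k-1}(\Lambda_m+h_m)\le(k-i+1)zT.
\]
We sum~(\ref{eq:step}) from $i$ to $k-1$, and use $z_k\le2z$ and~(\ref{eq:Delta}):
\[
t_k+z_k'T\le(k+1)zT+4zT+2zT+T\sum_m\Delta_m\le(k-1)zT+D-T.
\]

So each non-huge job of block $k$ has $C_j-D\le(k-1)zT\le H$, and therefore $g_j(C_j-D)\le g_{jk}$. A huge job has $C_j-D\le(k-1)zT+p_j\le C_j^*\le H$. This schedule is thus $(H,D)$-good, and so is the one returned in Step~4.
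\end{proof}

\begin{theorem}\label{th:lmax}
For every instance of $\Pi_2$, a feasible schedule with
\[
L_{\max}\le(1+\varepsilon)L^*_{\max}+(4\ell+13)\lceil11/\varepsilon\rceil\,T
\]
can be computed in time $2^{O(\varepsilon^{-2}\log(2/\varepsilon))}|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Take $f=\lceil11/\varepsilon\rceil$. For a given $H$, let $g_j(t)=0$ if $t+q_j\le H$, and $g_j(t)=\infty$ otherwise. Call $H$ successful if A2 returns a schedule with $L_{\max}\le H+D$, and regard $H=0$ as unsuccessful. Every $H\ge L^*_{\max}$ is successful, since then $G(H)=0$.

Bisection between $0$ and $\max_jr_j+P+nT+\max_jq_j$ finds a successful $H$ such that $H-1$ is unsuccessful. Then $H\le L^*_{\max}$, and~(\ref{eq:D}) gives the bound.
\end{proof}

\section{EPTAS for the third scenario}

In this section and the next, there are no MNA periods and $\Omega\le c\,p_{\min}$. Put $\kappa=2c+1$. If the operator is absent for a large part of the cycle, then $T$ is comparable to $p_{\min}$ or smaller, and $T\log n$ is negligible against $P$ for large $n$. If the operator is rarely absent, we can ignore the calendar and repair the schedule afterwards.

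To \emph{repair} a schedule that respects the heads but not the calendar, keep its order and start each job as early as the heads and the calendar allow.

\begin{lemma}\label{lem:repair}
We have $e_j(t)-t\le2\Omega$ for all $j$ and $t$. If repairing changes the completion times from $C_j^0$ to $C_j$, then
\[
C_j\le\kappa\,C_j^0\qquad\text{and}\qquad C_j\le C_j^0+2\Omega\,(C_j/T+1).
\]
\end{lemma}

\begin{proof}
Let $\omega(X)$ be the amount of ONA time in a set $X$. For every instant $s$ of $X=[t,e_j(t)[$, either $s$ or $s+p_j$ lies in an ONA period. Hence
\begin{equation}\label{eq:wait}
|X|\le\omega(X)+\omega(X+p_j).
\end{equation}
As $|X|<T$, this is at most $2\Omega$.

Number the jobs in processing order and put $C_0=0$. Let $X_i$ be the waiting interval of job $i$, from $\max\{r_i,C_{i-1}\}$ to its start. By induction, $C_j\le C_j^0+\sum_{i\le j}|X_i|$. The first inequality follows from $|X_i|\le2c\,p_i$ and $\sum_{i\le j}p_i\le C_j^0$.

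Both $X_i$ and $X_i+p_i$ lie in $[C_{i-1},C_i]$. Summing~(\ref{eq:wait}) therefore gives $\sum_{i\le j}|X_i|\le2\omega([0,C_j])\le2\Omega(C_j/T+1)$.
\end{proof}

\noindent\textbf{Algorithm $A3(I,H,\delta)$}
\begin{description}
\item[\textsc{Input:}] Jobs with heads and cost functions, a calendar as in Scenario~3, a horizon $H$ and an accuracy $0<\delta\le1$.
\item[\textsc{Output:}] An $(H,\lfloor\delta H\rfloor)$-good schedule, provided that $G(H)<\infty$.
\end{description}
\begin{enumerate}
\item Put $f=\lceil20/\delta\rceil$. If $n<(4\ell+13)cf^3$, try all job orders and return a cheapest schedule with $C_{\max}\le H$.
\item Otherwise, if $\Omega\ge T/f$, return the result of $A2(I,H,f)$.
\item Otherwise, run A2 with the same $H$ and $f$ on the empty calendar with cycle length $1$. Repair the result and return it.
\end{enumerate}

\begin{proposition}\label{prop:small}
Suppose that there are no MNA periods, that $\Omega\le c\,p_{\min}$ and that $G(H)<\infty$. Then A3 returns an $(H,\lfloor\delta H\rfloor)$-good schedule. Its running time is always $2^{O(c\,\delta^{-3}\log^2(2c/\delta))}|I|^{O(1)}$.
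\end{proposition}

\begin{proof}
Step~1 is exact, and it is used only when $n=O(cf^3\log(cf))$. With Theorem~\ref{th:master}, this gives the running time.

Now let $n\ge(4\ell+13)cf^3$. Since $H\ge P\ge np_{\min}$, we have $H\ge n$ and $\Omega\le cH/n\le H/f$.

In Step~2, $T\le f\Omega\le fcH/n$. Hence $(4\ell+13)fT\le H/f$, and~(\ref{eq:D}) gives $D\le12H/f$.

In Step~3, removing the calendar does not increase $G(H)$. Also $(4\ell+13)f\le n/f\le H/f$, so again $D\le12H/f$. The completion times before the repair thus satisfy $C_j^0\le1.6H$. By Lemma~\ref{lem:repair},
\[
C_j\le C_j^0+2C_j/f+2H/f.
\]
Since $f\ge20$, this gives first $C_j\le2H$ and then $C_j\le C_j^0+6H/f$.

In both cases the total shift is an integer not exceeding $18H/f\le\delta H$.
\end{proof}

\begin{theorem}\label{th:eptas3}
Problem $\Pi_3$ (periodic calendar, no MNA periods, $\Omega\le c\,p_{\min}$) has an EPTAS with running time $2^{O(c\,\varepsilon^{-3}\log^2(2c/\varepsilon))}|I|^{O(1)}$.
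\end{theorem}

\begin{proof}
Repeat the bisection of Theorem~\ref{th:lmax} with $A3(I,H,\varepsilon)$ and $D=\lfloor\varepsilon H\rfloor$. It finds $H\le L^*_{\max}$ and a feasible schedule with $L_{\max}\le(1+\varepsilon)H$.
\end{proof}

\section{EPTAS for the fourth scenario}

For $\sum_jw_jC_j$, a delay of $\delta H$ is too large for the early jobs. We therefore divide the jobs into groups that occupy different time scales. The division follows the shifting idea of Sitters and Yang~\cite{SY}. To use it, we must be able to postpone a schedule despite the calendar.

\begin{lemma}\label{lem:delay}
Let $0<\gamma\le1/4$, and let $a\ge\Omega/\gamma$ be an integer. For every feasible schedule there is a feasible schedule that starts no job before $a$ and has completion times $C_j'\le(1+4\gamma)C_j+4a$.
\end{lemma}

\begin{proof}
If $\Omega\ge\gamma T$, then $T\le a$, and we shift the schedule by $\lceil a/T\rceil T\le2a$. Otherwise we shift it by $a$ and repair it with the heads $\max\{r_j,a\}$. Since $2\Omega\le a$, Lemma~\ref{lem:repair} gives $C_j'\le C_j+2a+2\gamma C_j'$. The claim follows from $1/(1-2\gamma)\le1+4\gamma\le2$.
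\end{proof}

We use the deterministic polynomial algorithm of Goemans et al.~\cite{Goemans}, which approximates $1|r_j|\sum w_jC_j$ (without a calendar) within a factor less than $2$. Put
\[
\gamma=\frac1{\lceil8/\varepsilon\rceil},\qquad R=\frac{4\kappa}{\gamma},\qquad N=\frac{24\kappa R}{\gamma},\qquad\delta=\frac{\gamma}{R\,2^N}.
\]

\noindent\textbf{Algorithm $A4(I,\varepsilon)$}
\begin{description}
\item[\textsc{Input:}] An instance $I$ of $\Pi_4$ and an accuracy $\varepsilon$.
\item[\textsc{Output:}] A feasible schedule within a factor $1+\varepsilon$ of the optimum.
\end{description}
\begin{enumerate}
\item Compute a $2$-approximation without the calendar and repair it. Let $\tau_j$ be the resulting completion times.
\item For each $u\in\{0,\ldots,N-1\}$, put $t_0=0$ and $t_i=2^{u+(i-1)N}p_{\min}$ for $i\ge1$. Let $J_i=\{j\mid t_i<\tau_j\le t_{i+1}\}$.
\item Apply A3 to each non-empty $J_i$, with heads $\max\{r_j,Rt_i\}$, costs $g_j(t)=w_j\max\{t,0\}$, horizon $H_i=Rt_{i+1}/2$ and accuracy $\delta$. Take the union of these schedules.
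\item Return the best of the $N$ unions.
\end{enumerate}

\begin{theorem}\label{th:eptas4}
Algorithm A4 is an EPTAS for problem $\Pi_4$ (periodic calendar, no MNA periods, $\Omega\le c\,p_{\min}$).
\end{theorem}

\begin{proof}
There are at most $nN$ calls to A3, and $N$ and $\delta$ depend only on $c$ and $\varepsilon$. This gives the running time. Let $C_j^*$ be the completion times of an optimal schedule, and let $OPT$ be its value. By Lemma~\ref{lem:repair},
\begin{equation}\label{eq:tau}
\sum_jw_j\tau_j\le2\kappa\,OPT.
\end{equation}

Fix $u$ and $i$, and restrict the optimal schedule to $J_i$. For $i\ge1$, apply Lemma~\ref{lem:delay} with $a=Rt_i\ge\Omega/\gamma$. For every $i\ge0$ we now have a schedule that respects the new heads and satisfies
\[
C_j'\le(1+4\gamma)C_j^*+4Rt_i.
\]

Let $b=Rt_{i+1}/4=\kappa t_{i+1}/\gamma$. All new heads are at most $b$, because $r_j\le\tau_j\le t_{i+1}$ and $t_{i+1}\ge4t_i$. Remove the jobs with $C_j'>b$ and run them one after another, as early as possible from time $b$. By Lemma~\ref{lem:repair}, each takes at most $\kappa p_j$ time units including its wait. The total processing time of $J_i$ is at most $t_{i+1}$, so they finish by $(1+\gamma)b\le H_i$. We have obtained a schedule within the horizon $H_i$ whose completion times are at most $(1+\gamma)C_j'$.

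Proposition~\ref{prop:small} therefore applies. The schedule computed for $J_i$ lies in $[Rt_i,2H_i]=[Rt_i,Rt_{i+1}]$, so the union is feasible. The shift $\delta H_i=\gamma t_{i+1}/2^{N+1}$ is at most $t_i$ for $i\ge1$, and at most $\gamma p_{\min}\le\gamma C_j^*$ for $i=0$. Summing over the groups gives
\begin{align*}
\sum_jw_jC_j&\le\sum_i\sum_{j\in J_i}w_j\Bigl((1+\gamma)\bigl((1+4\gamma)C_j^*+4Rt_i\bigr)+t_i+\gamma C_j^*\Bigr)\\
&\le(1+7\gamma)OPT+6R\sum_i\sum_{j\in J_i}w_jt_i.
\end{align*}

Fix a job $j$ and let $u$ vary. The non-zero values $t_i$ of the groups containing $j$ are distinct numbers of the form $2^mp_{\min}$, all smaller than $\tau_j$. Their sum is less than $2\tau_j$. By~(\ref{eq:tau}), for some $u$ the last term above is at most $6R\cdot4\kappa\,OPT/N=\gamma\,OPT$. The returned value is thus at most $(1+8\gamma)OPT\le(1+\varepsilon)OPT$.
\end{proof}

\section{Lower bounds}

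Let SUBEXP be the class of problems solvable in deterministic time $2^{O(|I|^\alpha)}$ for every $\alpha>0$. The assumption $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$ is implied by the Exponential Time Hypothesis.

\begin{theorem}\label{th:hard}
Consider instances with zero heads and tails whose periodic calendar consists of small ONA periods, arbitrarily many per cycle. Let $1\le\rho<2$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial algorithm guarantees $C_{\max}\le\rho\,C^*_{\max}+\beta T$ for a constant $\beta$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, the same holds for $\beta=o(\log n/\log\log n)$.
\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, neither $C_{\max}$ nor $\sum_jC_j$ can be approximated within a constant factor in polynomial time.
\end{enumerate}
\end{theorem}

The proof starts from the selection of disjoint intervals from given lists, which is known to be NP-hard~\cite{NH}. We nest copies of this problem and encode them in a calendar. Nested instances were used by Chuzhoy and Naor~\cite{CN} for machine minimization. Part (c) is a periodic counterpart of the inapproximability results of~\cite{Rapine}.

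\medskip
\begin{proof}
\emph{The basic instance.} Take a 3-SAT formula with $v$ variables and $m$ distinct clauses, so that $m=O(v^3)$. Form a row of $V=2vm$ unit segments. Each literal owns $m$ consecutive segments, one for each clause. Every job has a list of intervals of equal length, its \emph{options}. The job of a variable $x$ covers either all segments of $x$ or all segments of $\neg x$. The job of clause $i$ covers the $i$-th segment of one of its literals. Reading the literals covered by variable jobs as false, we see that pairwise disjoint options can be selected if and only if the formula is satisfiable.

\emph{Nesting.} Fix $d\ge1$ and take a row of $V^d$ unit segments. For each level $h=0,\ldots,d-1$, cut the row into $V^h$ equal parts. Put into each part a copy of the basic instance, stretched to fill it. The number $n$ of jobs satisfies $V^{d-1}\le n\le2V^d$, and there are $Q\le3n$ options.

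If the formula is satisfiable, each level has a selection of disjoint options. Otherwise, consider any selection. Two jobs of level $0$ cover a common part of level $1$. Two jobs of the copy in that part cover a common part of level $2$, and so on. Hence some unit segment is covered by $2d$ jobs.

\emph{The calendar.} Number the jobs $1,\ldots,n$ and the options $1,\ldots,Q$. Put $\Gamma=2n+1$, $M=\Gamma(Q+1)$ and $T=3MV^dB$, where $B\ge1$ is an integer. If option $o$ of job $j$ is the interval $[a,b]$, define
\[
p_j=\bigl(3(b-a)-1\bigr)M+j,\qquad S_o=3Ma+\Gamma o.
\]
The \emph{marks} are the multiples of $M$ and, for each option $o$ of each job $j$, the numbers congruent to $S_o$ or to $S_o+p_j$ modulo $T$. The operator is present exactly during the intervals $[s,s+\frac12]$, where $s$ is a mark. Doubling all times makes the data integral. Every ONA period is shorter than $M$ and every job is longer than $2M$, so the periods are small. The instance has size polynomial in $V^dB$.

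Job $j$ can start within $\frac12$ after a mark $s$ only if $s+p_j$ is also a mark. Modulo $M$, the marks have the residues $0$, $\Gamma o$ and $\Gamma o+j(o)$, where $j(o)$ is the job of option $o$. These residues lie in $[0,M-n-1]$. So a difference of two of them is congruent to $j$ only if it equals $j$. Residues of different options are more than $n$ apart, and all non-zero residues exceed $n$. It follows that $s\equiv S_o\pmod T$ for an option $o$ of $j$.

Thus a feasible schedule selects an option for each job. If this option is $[a,b]$, then within one cycle the job runs inside $[3Ma,3Mb]$ and covers $[3Ma+M,3Mb-M]$.

If the formula is satisfiable, we run level $h$ in cycle $h$. This gives
\[
C^*_{\max}\le(d-1)T+T/B\le dT.
\]
Otherwise, in every schedule $2d$ jobs cover the same part of the cycle. They must lie in different cycles, so
\[
C^*_{\max}>(2d-1)T.
\]

\emph{The parameters.} For (a) and (b), take $B=1$. An algorithm with the stated guarantee decides satisfiability as soon as $\beta\le(2-\rho)d-1$. For (a), a constant $d$ suffices.

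For (b), fix $\alpha>0$ and take $d=\lceil v^\alpha\rceil$. Then $\log n=\Theta(d\log v)$ and $\log\log n=\Theta(\log v)$, so $\beta=o(d)$. For large $v$, 3-SAT is therefore decided in time $2^{O(v^\alpha\log v)}$. Since $\alpha$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$.

For (c), take $d=1$ and $B=\theta n$ with an integer constant $\theta$. Both optimal values are at most $T/\theta$ if the formula is satisfiable, and greater than $T$ otherwise.
\end{proof}

\section{Conclusions}

For arbitrary periodic calendars and zero heads, the best absolute error attainable for the makespan in polynomial time is $O(\log n)$ cycles. It is not $o(\log n/\log\log n)$ cycles unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. With heads and tails, a factor $1+\varepsilon$ and $O(\log n/\varepsilon)$ cycles suffice. If only the operator is ever absent, and for at most a constant times $p_{\min}$ per cycle, then the maximum lateness and the total weighted completion time both have an EPTAS with heads.

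Several questions remain. The two bounds on the absolute error differ by a factor $\log\log n$, and our lower bound does not apply to a bounded number of periods per cycle. The running time of A4 is doubly exponential in a polynomial of $c/\varepsilon$. Finally, our schemes do not cover a periodic calendar combined with one long exceptional absence, the kind of period treated in~\cite{KK}.

\begin{thebibliography}{99}
\bibitem{Afrati} F. Afrati et al. Approximation schemes for minimizing average weighted completion time with release dates. \emph{Proc. FOCS}, 1999.
\bibitem{Bohus} G. Bohus. On the discrepancy of 3 permutations. \emph{Random Structures and Algorithms} 1, 1990.
\bibitem{Brauner} N. Brauner, G. Finke, V. Lehoux-Lebacque, C. Rapine, H. Kellerer, C. Potts, V. Strusevich. Operator non-availability periods. \emph{4OR} 7, 2009.
\bibitem{CZT} Y. Chen, A. Zhang, Z. Tan. Complexity and approximation of single machine scheduling with an operator non-availability period to minimize total completion time. \emph{Information Sciences} 251, 2013.
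\bibitem{CN} J. Chuzhoy, J. Naor. New hardness results for congestion minimization and machine scheduling. \emph{Journal of the ACM} 53, 2006.
\bibitem{DA} I. Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.
\bibitem{EPR} F. Eisenbrand, D. P\'alv\"olgyi, T. Rothvoss. Bin packing via discrepancy of permutations. \emph{Proc. SODA}, 2011.
\bibitem{Fuller} S. H. Fuller. An optimal drum scheduling algorithm. \emph{IEEE Transactions on Computers} C-21, 1972.
\bibitem{GG} P. C. Gilmore, R. E. Gomory. Sequencing a one state-variable machine: a solvable case of the traveling salesman problem. \emph{Operations Research} 12, 1964.
\bibitem{Goemans} M. X. Goemans, M. Queyranne, A. S. Schulz, M. Skutella, Y. Wang. Single machine scheduling with release dates. \emph{SIAM Journal on Discrete Mathematics} 15, 2002.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
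\bibitem{HS} L. A. Hall, D. B. Shmoys. Jackson's rule for single-machine scheduling: making a good heuristic better. \emph{Mathematics of Operations Research} 17, 1992.
\bibitem{HR} R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. \emph{Proc. SODA}, 2017.
\bibitem{JHC} M. Ji, Y. He, T. C. E. Cheng. Single-machine scheduling with periodic maintenance to minimize makespan. \emph{Computers and Operations Research} 34, 2007.
\bibitem{KK} I. Kacem, H. Kellerer. Approximation schemes for minimizing the maximum lateness on a single machine with release times under non-availability or deadline constraints. arXiv:1708.05102, 2017.
\bibitem{KKS} I. Kacem, H. Kellerer, M. Seifaddini. Efficient approximation schemes for the maximum lateness minimization on a single machine with a fixed operator or machine non-availability interval. \emph{Journal of Combinatorial Optimization} 32, 2016.
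\bibitem{KarpK} N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. \emph{Proc. FOCS}, 1982.
\bibitem{LRB} J. K. Lenstra, A. H. G. Rinnooy Kan, P. Brucker. Complexity of machine scheduling problems. \emph{Annals of Discrete Mathematics} 1, 1977.
\bibitem{LST} J. K. Lenstra, D. B. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming} 46, 1990.
\bibitem{NH} K. Nakajima, S. L. Hakimi. Complexity results for scheduling tasks with discrete starting times. \emph{Journal of Algorithms} 3, 1982.
\bibitem{OAI} OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, 2026.
\bibitem{Rapine} C. Rapine, N. Brauner, G. Finke, V. Lebacque. Single machine scheduling with small operator-non-availability periods. \emph{Journal of Scheduling} 15, 2012.
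\bibitem{SY} R. Sitters, L. Yang. A $(2+\epsilon)$-approximation for precedence constrained single machine scheduling with release dates and total weighted completion time objective. arXiv:1706.07604, 2017.
\bibitem{WY} L. Wan, J. Yuan. Single-machine scheduling with operator non-availability to minimize total weighted completion time. \emph{Information Sciences} 445--446, 2018.
\end{thebibliography}

\bigskip\noindent\textbf{APPENDIX: Proof of Lemma \ref{lem:lp}}\medskip

\begin{proof}
We solve a pattern linear program by approximate separation in its dual, as Karmarkar and Karp~\cite{KarpK} do for bin packing.

A \emph{pattern} $\pi$ of block $k$ is a schedule in $[0,z_kT]$ with admissible integer starts and at most $n$ entries. Each entry is a job eligible for $k$, and a job may occur several times. Let $a_j(\pi)$ be the number of occurrences of $j$.

\emph{Finding a profitable pattern.} Given profits $b_j\ge0$, we can find a pattern whose profit $\sum_ja_j(\pi)b_j$ is at least $1/(1+\eta)$ times the maximum. Discard the jobs that do not fit into the block alone. If no job of positive profit remains, take the empty pattern. Otherwise let $\overline b$ be the largest remaining profit, and put $\beta_j=\lfloor2nb_j/(\eta\overline b)\rfloor$.

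Let $F(i,\beta)$ be the earliest possible end of a sequence of $i$ entries whose rounded profits sum to $\beta$. We have $F(0,0)=0$, and impossible states have the value $\infty$. Since repetitions are allowed and each $e_j$ is non-decreasing,
\[
F(i,\beta)=\min_j\bigl\{e_j(F(i-1,\beta-\beta_j))+p_j\bigr\}.
\]
The table is needed only for $i\le n$ and $\beta\le2n^2/\eta$. Choose the largest $\beta$ such that $F(i,\beta)\le z_kT$ for some $i$. Rounding loses at most $\eta\overline b/2$, and the maximum profit is at least $\overline b$. The claim follows from $1-\eta/2\ge1/(1+\eta)$.

\emph{The linear program.} With variables $x_{jk}\ge0$ for $k\in K_j$ and $\mu_{k\pi}\ge0$, minimize $\sum g_{jk}x_{jk}$ subject to
\[
\sum_kx_{jk}=1,\qquad\sum_\pi a_j(\pi)\mu_{k\pi}\ge x_{jk},\qquad\sum_\pi\mu_{k\pi}\le1+\eta.
\]
The dual maximizes $\Phi=\sum_ju_j-(1+\eta)\sum_kv_k$ subject to
\[
u_j-b_{jk}\le g_{jk},\qquad\sum_ja_j(\pi)b_{jk}\le v_k,\qquad b,v\ge0.
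\]

For an integer $G\ge0$, run the ellipsoid method on the dual constraints together with $\Phi\ge G+1$. At each query point, first check the constraints that involve no pattern. Then check, for each block, the pattern found by the above procedure. There are two possible outcomes.

Suppose that at some point no violated constraint is found. Then every pattern of block $k$ has profit at most $(1+\eta)v_k$. Any packing $j\mapsto k(j)$ gives one pattern per block, so
\[
\sum_jg_{j,k(j)}\ge\sum_ju_j-\sum_jb_{j,k(j)}\ge\Phi\ge G+1.
\]
Hence $G^*\ge G+1$, and we \emph{reject} $G$.

Otherwise, the method stops after polynomially many queries, and the constraints it has received have no common solution~\cite[Sections 6.4 and 6.5]{GLS}. Keep only the patterns among them. The restricted dual contains the zero vector and has optimal value below $G+1$. By duality, the restricted primal has a solution of cost below $G+1$. We compute it and \emph{accept} $G$.

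If $G=\sum_j\sum_{k\in K_j}g_{jk}$ is rejected, no packing exists. Otherwise we regard $-1$ as rejected, and we find by bisection an accepted $G$ such that $G-1$ is rejected. Then $G\le G^*$, so we hold a primal solution of cost below $G^*+1$.

\emph{The fractional packing.} Each occurrence of job $j$ in a pattern $\pi$ of block $k$ defines a placement. Give it the weight $\mu_{k\pi}$. For each pair $(j,k)$, scale these weights down so that they sum to $x_{jk}$. The result is a fractional packing of cost $\sum g_{jk}x_{jk}$. Every pattern of block $k$ has load at most $z_k$, so the block has load at most $(1+\eta)z_k$.
\end{proof}

\end{document}
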